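\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}

\begin{document}
\title{Approximating All Hamming Distances Deterministically in
$O(\log\log n)$ Rounds on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating All Hamming Distances Deterministically}
\institute{}
\maketitle

\begin{abstract}
Suppose that each of the $n$ nodes of the congested clique holds a
point of $\{0,1\}^n$. We give a deterministic protocol that
approximates all pairwise Hamming distances, and a minimum spanning
tree (MST) of the points, within a factor $1+o(1)$ in $O(\log\log n)$
rounds. It needs only $O(1)$ rounds if the cost $M$ of an MST is at
most $n^{2-\delta}$ for a fixed $\delta>0$. A zero-error randomized
variant needs $O(1)$ expected rounds on every input. To our knowledge,
the best published deterministic bound was the polynomial one for exact
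matrix multiplication, while a Monte Carlo protocol gave a
constant-factor approximation of an MST, up to an additive term, in
$O(\log^3 n)$ rounds.

For clustered data we obtain exact deterministic protocols. An exact
MST takes $O(M^{2/3}/n+1)$ rounds. The Boolean or integer product of two
$n\times n$ 0-1 matrices takes $O(1)$ rounds if both the rows of the
first and the columns of the second have an MST of cost $O(n^{3/2})$.
For unrestricted inputs, a randomized reduction shows that the exact MST
problem is at least as hard as triangle detection, up to polylogarithmic
factors.
\end{abstract}
\begin{keywords}
Hamming space, minimum spanning tree (MST), dimension reduction,
derandomization, Boolean matrix product, congested clique.
\end{keywords}

\section{Introduction}

The congested clique, introduced by Lotker \emph{et al.} \cite{LPPP},
isolates the effect of limited bandwidth on distributed computation.
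There are $n$ nodes, which work in synchronous rounds. In a round, every
node may send a separate message of $O(\log n)$ bits to every other
node. Local computation is free, and the cost of a protocol is its
number of rounds.

Several basic problems have deterministic $O(1)$-round protocols in this
model, among them routing and sorting \cite{L} and the minimum spanning
tree (MST) of a weighted graph \cite{N}. Matrix multiplication is a
notable exception. The protocol of Censor-Hillel \emph{et al.}
\cite{CK} uses $O(n^{1-2/\omega+\eta})$ rounds for any fixed $\eta>0$,
where $\omega$ is the exponent of matrix multiplication. With the recent
bound $\omega\le 9/4$ \cite{O}, this is $O(n^{1/9+\eta})$. Faster
protocols are known for sparse matrices \cite{CLT}.

Lingas \cite{Li} studied another special case, following the sequential
algorithm of Bj\"orklund and Lingas \cite{BL}. If the rows of the first
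matrix, or the columns of the second, have an MST of cost $M$ in the
Hamming space $\{0,1\}^n$, then his protocol computes the Boolean product
in $\tilde O(\sqrt{M/n+1})$ rounds with high probability. To find the
clustering, he raised a problem of independent interest: how fast can
the clique approximate an MST of $n$ points of $\{0,1\}^n$, given one
point per node? The graph protocol of \cite{N} does not apply, since no
node knows any distance. He gave two answers. Exact matrix
multiplication yields a deterministic protocol with
$O(n^{1-2/\omega+\eta})$ rounds. Random projections yield a Monte Carlo
protocol with $O(\log^3 n)$ rounds, which finds a tree of cost at most
$3M+3n$.

This leaves a gap between polynomially many rounds without randomness
and polylogarithmically many with it. The sequential algorithms of
Kowaluk, Lingas and Persson \cite{KLP} show the same division: exact
all-pairs Hamming distances are equivalent to 0-1 matrix multiplication,
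and their near-quadratic approximation algorithm is randomized.

The usual ways of removing randomness do not close the gap. The
projection has to depend on the input, because every sign matrix with
$o(n/\log n)$ rows maps two distinct points of $\{0,1\}^n$ to the same
vector. Deterministic versions of the Johnson--Lindenstrauss lemma
\cite{JL} are known in the sequential and parallel settings
\cite{EIO,H}, but they take the vectors to be preserved as their input.
Here these are the $\binom n2$ differences of the points. They have
$\Theta(n^3)$ coordinates in total, whereas the network carries
$O(n^2\log n)$ bits per round. Even a direct test of one proposed
projection needs the distances that we are trying to compute.

We show that the gap is due to the methods and not to the problem. Our
main result is a deterministic protocol that approximates \emph{all}
pairwise distances within a factor $1+o(1)$ in $O(\log\log n)$ rounds,
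using polynomial local time (Theorem~\ref{thm:main} in Section~3). If the
MST cost is at most $n^{2-\delta}$ for a fixed $\delta>0$, it stops after
$O(1)$ rounds and its relative error is polynomially small. The same
round bounds hold for a $(1+o(1))$-approximate MST
(Theorem~\ref{thm:mst}). With randomness, $O(1)$ expected rounds suffice
on every input, and the answer is never wrong (Theorem~\ref{thm:lv}).
The method also covers Euclidean distances, in $O(\log^{7/8}n)$ rounds
for coordinates of $O(\log n)$ bits, and entrywise approximate matrix
products (Corollaries~\ref{cor:euc} and~\ref{cor:amm}).

The idea is to split the coordinates into blocks and to choose a separate
projection for each block. A team of nodes can test the projection of a
short block on all pairs of points, provided that every point is sent to
many members of the team. The amount of replication that we can afford
determines how much the points shrink. In turn, shorter points allow more
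replication. The total compression therefore grows from $t$ to $t^{3/2}$
in $O(1)$ rounds. The process can start because the input consists of
bits while a message holds $\Theta(\log n)$ of them. On clustered data,
most blocks contain few distinct strings, and we can start at a
polynomial compression.

The ingredients have known origins. Compressing pieces and then merging
them is the scheme used for deterministic $\varepsilon$-approximations
\cite{M}. Projections with limited independence are studied in
\cite{CW,KN}. Fixing a seed in chunks by conditional expectations on the
clique is due to Censor-Hillel, Parter and Schwartzman \cite{CPS}.
Assigning tuples of groups to nodes goes back to Dolev, Lenzen and Peled
\cite{DLP}, and doubly exponential progress to \cite{LPPP}.

We then combine our trees with the differencing idea of \cite{BL},
applied to both factors, and with the sparse product of \cite{CLT}. Let
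$M_A$ and $M_B$ be the MST costs of the rows of $A$ and of the columns of
$B$. We compute $AB$ exactly and deterministically in
$O(((M_A+n)(M_B+n))^{1/3}/n+\log\log n)$ rounds. The last term becomes
$O(1)$ when both costs are at most $n^{2-\delta}$ for a fixed $\delta>0$
(Theorem~\ref{thm:prod} in Section~4). For $M_A=M_B=n^{3/2}$ this gives
$O(1)$ rounds, where the bound of \cite{Li} is $\tilde O(n^{1/4})$. It
follows that an \emph{exact} MST of cost $M$ can be found in
$O(M^{2/3}/n+1)$ rounds (Theorem~\ref{thm:exact}). This beats $n^{1/9}$
when $M$ is polynomially smaller than $n^{5/3}$. For unrestricted inputs,
we give a randomized reduction from triangle detection to the exact MST
problem, with polylogarithmic overhead (Theorem~\ref{thm:hard}).

Section~2 fixes the notation and provides tools for routing and for
projections. Section~3 treats approximate distances and spanning trees.
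Section~4 treats exact products and exact spanning trees. Section~5
describes what remains open.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$ and identify the nodes with $[n]$.
Logarithms are binary, and $\lambda=\lceil\log n\rceil$. A \emph{word}
has $\lambda$ bits. We assume that $n$ exceeds a suitable absolute
constant, since smaller instances can be solved exactly in $O(1)$ rounds.

The Hamming distance is denoted by $h$ and the Euclidean norm by
$\|\cdot\|$. For $p,q\in\{0,1\}^n$ we have $h(p,q)=\|p-q\|^2$. The input
$S$ consists of points $p_1,\dots,p_n\in\{0,1\}^n$, not necessarily
distinct, and node $i$ holds $p_i$. The transpose of a matrix $D$ is
$D^{\top}$, and $nz(D)$ is its number of nonzero entries.

\begin{fact}[\cite{N}]\label{fact:mst}
Given a graph on $[n]$ with weights of $O(\log n)$ bits, where each node
knows its incident edges, an MST can be computed deterministically in
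$O(1)$ rounds.
\end{fact}

The tree has only $n-1$ edges, so all nodes can learn it in $O(1)$
further rounds \cite{L}.

\begin{fact}[Theorem 1 in \cite{CLT}]\label{fact:sparse}
Let $X,Y$ be $n\times n$ matrices over a semiring, where the entries and
the intermediate values have $O(\log n)$ bits. If node $i$ holds row $i$
of both, it can obtain row $i$ of $XY$ deterministically in
$O(nz(X)^{1/3}nz(Y)^{1/3}/n+1)$ rounds.
\end{fact}

\subsection{Routing}

The communication patterns in Section~3 are known to all nodes, so the
following standard lemma suffices there (cf.\ \cite{DLP,L}).

\begin{lemma}\label{lem:route}
Suppose that all nodes know how many words each node has to send to each
other node. If every node sends and receives at most $Rn$ words, for an
integer $R\ge 1$, then all words can be delivered in $2R$ rounds.
\end{lemma}
\begin{proof}
The words form the edges of a bipartite multigraph of maximum degree at
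most $Rn$. By K\H{o}nig's theorem, it has a proper edge coloring with
$Rn$ colors. All nodes compute the same coloring. A word of color $c$ is
relayed through node $1+(c\bmod n)$. In each of the two hops, a link
carries at most $R$ words.
\qed
\end{proof}

\subsection{Projections with Short Seeds}

For an integer $t$ with $\lambda\le t\le n$, let $k(t)$ be the largest
perfect square not exceeding $\lambda t^{1/4}$. Thus
$k(t)\ge\lambda t^{1/4}/2$. We say that a $k(t)\times L$ matrix $\Pi$ is
\emph{faithful} to $x\in\mathbb R^L$ if
\[
\bigl|\,\|\Pi x\|^2-k(t)\|x\|^2\,\bigr|\le t^{-1/10}\,k(t)\|x\|^2 .
\]

The next lemma is a version of the known constructions \cite{CW,KN}. We
prove it because the seed length matters.

\begin{lemma}\label{lem:jl}
Let $\lambda\le t\le n$ and $L\le t^2$. There is a family
$\mathcal F(t,L)$ of $k(t)\times L$ matrices with entries $\pm1$, indexed
by seeds of $O(\log n)$ bits and constructible in polynomial time, with
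the following property. For every $x\in\mathbb R^L$, the fraction of
seeds whose matrix is not faithful to $x$ is at most $n^{-4}$.
\end{lemma}
\begin{proof}
Let $k=k(t)$, and let $r$ be the smallest even integer with
$r\ge160\lambda/\log t$. Since $t\ge\lambda$ and $n$ is large,
$r\le\lambda/32\le k$. Let $a=\lceil4\log t\rceil$. As $kL\le t^4$, we can
identify the positions of the matrix with distinct elements of $GF(2^a)$.
A seed is a polynomial of degree less than $2r$ over this field. The
entry at a position is $+1$ or $-1$ according to the first bit of the
value of the polynomial there. The entries are uniform and $2r$-wise
independent, and the seed has $2ra=O(\log n)$ bits.

We may assume $\|x\|=1$. Let $X_i$ be the $i$-th coordinate of $\Pi x$,
and put $Y_i=X_i^2-1$. The expression $(\sum_iY_i)^r$ has degree $2r$ in
the entries of $\Pi$. Hence we may compute its expectation as if they
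were fully independent. Then $\mathbb E Y_i=0$. The even moments of $X_i$
are at most those of a standard Gaussian, so for $j\ge1$,
\[
\mathbb E|Y_i|^j\le\mathbb E X_i^{2j}+1\le(2j-1)!!+1\le2^jj!.
\]
In the multinomial expansion of $\mathbb E(\sum_iY_i)^r$, every term
with an exponent equal to $1$ vanishes. Every other term is at most
$2^rr!$ in absolute value. Such a term is specified by a set of at most
$r/2$ indices and a composition of $r$, so there are at most
$2^r\binom k{r/2}$ of them. Therefore
\[
\mathbb E\Bigl(\sum_iY_i\Bigr)^r\le4^r\,r!\binom k{r/2}\le(16kr)^{r/2}.
\]
Since $16r/k\le t^{-1/4}$, Markov's inequality bounds the probability of
$|\sum_iY_i|>t^{-1/10}k$ by
\[
\bigl(16r\,t^{1/5}/k\bigr)^{r/2}\le t^{-r/40}\le n^{-4}.
\]
\qed
\end{proof}

\begin{lemma}\label{lem:seed}
Suppose that disjoint teams of nodes are fixed, that every member holds
a list of vectors in $\mathbb Z^L$, and that each team holds at most
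$n^2$ vectors. In $O(1)$ rounds, every team can deterministically agree
on a matrix in $\mathcal F(t,L)$ that is faithful to all its vectors.
\end{lemma}
\begin{proof}
Consider a team with $u$ members. For a prefix $\sigma$ of a seed, let
$\Phi(\sigma)$ count the pairs consisting of a vector of the team and a
seed extending $\sigma$ whose matrix is not faithful to that vector. We
maintain a prefix for which $\Phi(\sigma)$ is smaller than the number of
seeds extending $\sigma$. The empty prefix has this property by
Lemma~\ref{lem:jl}.

To extend $\sigma$ by up to $\lfloor\log n\rfloor$ bits, distribute the
at most $n$ possible extensions evenly among the members. Every member
computes its own contribution to $\Phi$ for each extension and sends it
to the member responsible for that extension. These numbers have
$O(\log n)$ bits. A member sends at most $n$ of them and receives at most
$u\lceil n/u\rceil\le2n$, so Lemma~\ref{lem:route} applies. Each member
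then tells the team its best extension and the value of $\Phi$ for it.
All members adopt the same extension of minimum value, which preserves
the property by averaging.

After $O(1)$ extensions the seed is complete. Then $\Phi(\sigma)<1$, so
$\Phi(\sigma)=0$.
\qed
\end{proof}

\section{Approximate Distances and Minimum Spanning Tree in $\{0,1\}^n$}

A \emph{$t$-sketch} of $S$ consists of vectors
$y_1,\dots,y_n\in\mathbb Z^m$ and a positive integer $Z$, called the
\emph{scale}, such that
\[
m\le n\lambda/t\qquad\text{and}\qquad\|y_i\|_\infty\le t^4
\quad\text{for all } i.
\]
Node $i$ holds $y_i$, and all nodes know $m$ and $Z$. The \emph{estimate}
of $h(p_i,p_j)$ given by the sketch is $\|y_i-y_j\|^2/Z$. The input itself
is a $\lambda$-sketch with $Z=1$ and exact estimates.

The following protocol shortens a sketch.

\medskip\noindent
{\bf protocol} $REDUCE(t)$\par\noindent
{\em Input}: A $t$-sketch, where $\lambda\le t<\lambda\sqrt n$.\par\noindent
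{\em Output}: A $\lfloor t^{3/2}\rfloor$-sketch.
\begin{enumerate}
\item Put $g=\lceil t^{7/8}\rceil$, $q=\lfloor n/g^2\rfloor$ and
$L=\lceil n\lambda/(tq)\rceil$. Pad each $y_i$ with zeros and cut it into
$q$ blocks $y_i^1,\dots,y_i^q$ of length $L$. Partition $[n]$ into groups
$G_1,\dots,G_g$ of size at most $\lceil n/g\rceil$. Assign a distinct node
to each triple $(v,s,s')\in[q]\times[g]\times[g]$. The nodes with first
component $v$ form team $v$.
\item The node assigned to $(v,s,s')$ receives $y_i^v$ for all
$i\in G_s\cup G_{s'}$. It lists the vectors $y_i^v-y_j^v$ with $i\in G_s$,
$j\in G_{s'}$ and $i<j$.
\item Each team $v$ agrees on a matrix $\Pi_v\in\mathcal F(t,L)$ that is
faithful to all its vectors. One member sends the seed to all nodes.
\item Node $i$ replaces $y_i$ by $(\Pi_1y_i^1,\dots,\Pi_qy_i^q)$. The
scale is multiplied by $k(t)$.
\end{enumerate}

\begin{lemma}\label{lem:reduce}
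The protocol $REDUCE(t)$ takes $O(1)$ rounds and returns a
$\lfloor t^{3/2}\rfloor$-sketch. It multiplies every estimate by a factor
in $[1-t^{-1/10},1+t^{-1/10}]$. In Step~2, each node sends and receives
$O(nt^{-1/8}\log t)$ words.
\end{lemma}
\begin{proof}
Since $t<\lambda\sqrt n$, we have $g^2\le n$. Hence
\[
\frac n{8t^{7/4}}\le q\le\frac n{t^{7/4}}
\qquad\text{and}\qquad
L\le9\lambda t^{3/4}\le\frac{t^2}2 .
\]
In particular, $\mathcal F(t,L)$ is defined.

A coordinate has $O(\log t)$ bits, so a block can be packed into
$O(t^{3/4}\log t)$ words. In Step~2, a node sends at most $2qg\le2n/g$
blocks and receives at most $2\lceil n/g\rceil$. This gives the stated
load, which is $O(n)$. Thus Step~2 takes $O(1)$ rounds by
Lemma~\ref{lem:route}, and Step~3 takes $O(1)$ rounds by
Lemma~\ref{lem:seed}.

The new dimension is $q\,k(t)\le n\lambda/t^{3/2}$. The new coordinates
have absolute value at most $Lt^4\le t^6/2\le\lfloor t^{3/2}\rfloor^4$.

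Finally, for every $i<j$ and every $v$, the vector $y_i^v-y_j^v$ is on a
list of team $v$. So $\Pi_v$ is faithful to it. Summing the defining
inequalities over $v$ gives the claim about the estimates.
\qed
\end{proof}

Repeating $REDUCE$ from $t=\lambda$ already yields the bound
$O(\log\log n)$. The next protocol tries to start from a larger $t$. If a
block of the input contains few distinct strings, then a single node can
collect them, and no replication is needed.

\medskip\noindent
{\bf protocol} $START(t)$\par\noindent
{\em Input}: The points $S$ and an integer $t$ with
$\lambda\le t\le n^{1/4}$.\par\noindent
{\em Output}: A $t$-sketch, or a report of failure known to all nodes.
\begin{enumerate}
\item Put $L=t^2$ and $u=\lfloor L/2\rfloor$. Pad each $p_i$ with zeros
and cut it into $\lceil n/L\rceil$ blocks $p_i^v$ of length $L$. Give each
block index $v$ its own team of $u$ nodes, one of which is the leader.
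Partition $[n]$ into $u$ groups of size at most $\lceil n/u\rceil$. The
$s$-th member of team $v$ receives $p_i^v$ for all $i$ in the $s$-th
group.
\item A member that has received at most $n/L^2$ distinct strings sends
them to its leader. Any other member reports an overflow. Call $v$
\emph{heavy} if its team has an overflow, and \emph{light} otherwise.
\item The leader of a light $v$ searches $\mathcal F(t,L)$ for a matrix
$\Pi_v$ that is faithful to all differences of the strings it has
received, and sends its seed to all nodes. The leader of a heavy $v$
tells all nodes that $v$ is heavy.
\item Node $i$ forms $y_i$ by concatenating $\Pi_vp_i^v$ for light $v$
and $\sqrt{k(t)}\,p_i^v$ for heavy $v$. The scale is $k(t)$. If the
dimension exceeds $n\lambda/t$, the protocol fails.
\end{enumerate}

\begin{lemma}\label{lem:start}
The protocol $START(t)$ takes $O(1)$ rounds. If it does not fail, it
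returns a $t$-sketch whose estimates have relative error at most
$t^{-1/10}$. It does not fail if the cost $M$ of an MST of $S$ is at most
$n^2/t^8$.
\end{lemma}
\begin{proof}
The teams use $u\lceil n/L\rceil\le n$ nodes. In Step~1, each node sends
and receives $O(n)$ bits. In Step~2, pad every message to
$\lfloor n/L^2\rfloor$ strings. A leader then receives $O(un/L)=O(n)$
bits. Lemma~\ref{lem:route} applies to both steps, even if each bit is
sent as a word.

The matrix in Step~3 exists by Lemma~\ref{lem:jl} and a union bound. The
leader of a light block knows all strings that occur in it. So the
contribution of that block to any distance has relative error at most
$t^{-1/10}$. Heavy blocks contribute exactly. The coordinates of $y_i$
are integers, since $k(t)$ is a square, and their absolute values are at
most $t^4$.

It remains to bound the dimension. Fix an MST of $S$ and a heavy $v$.
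Delete the edges whose endpoints differ in block $v$. On each remaining
component, block $v$ is constant. More than $n/L^2$ distinct strings
occur in this block, so we have deleted at least
$\lfloor n/L^2\rfloor\ge n/(2L^2)$ edges. Thus a heavy block contributes
at least $n/(2L^2)$ to $M$, and there are at most $2ML^2/n$ heavy blocks.
If $M\le n^2/t^8$, the dimension is at most
\[
\frac{2n}L\,k(t)+\frac{2ML^3}n
\le\frac{2n\lambda}{t^{7/4}}+\frac{2n}{t^2}\le\frac{n\lambda}t .
\]
\qed
\end{proof}

We can now state the complete protocol.

\medskip\noindent
{\bf protocol} $DIST(S)$\par\noindent
{\em Input}: Points $p_1,\dots,p_n\in\{0,1\}^n$, where node $i$ holds
$p_i$.\par\noindent
{\em Output}: Node $i$ holds an estimate $w_{ij}$ of $h(p_i,p_j)$ for
every $j\in[n]$.
\begin{enumerate}
\item For $j=2,3,\dots$, as long as
$\tau_j=\lfloor n^{2^{-j}}\rfloor\ge\lambda$, call $START(\tau_j)$. At the
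first success, keep the sketch, set $t=\tau_j$ and go to Step~2. If there
is no success, use the input as the sketch and set $t=\lambda$.
\item While $t<\lambda\sqrt n$, call $REDUCE(t)$ and replace $t$ by
$\lfloor t^{3/2}\rfloor$.
\item Partition $[n]$ into $\lfloor\sqrt n\rfloor$ groups of size
$O(\sqrt n)$, and assign a distinct node to each ordered pair $(G,G')$ of
groups. This node receives the vectors $y_i$ for $i\in G\cup G'$. For all
$i\in G$ and $j\in G'$, it sends $\|y_i-y_j\|^2$ to node $i$, which sets
$w_{ij}=\|y_i-y_j\|^2/Z$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For any $n$ points of $\{0,1\}^n$, held one per node, the deterministic
protocol $DIST$ computes symmetric estimates satisfying
\[
|w_{ij}-h(p_i,p_j)|\le\varepsilon\,h(p_i,p_j)\quad\text{for all }i,j,
\qquad\text{where }\varepsilon=O(\log^{-1/10}n).
\]
It takes $O(\log\log n)$ rounds and polynomial local time. If the cost of
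an MST of the points is at most $n^{2-\delta}$, where $0<\delta\le1$,
then it takes $O(1+\log(1/\delta))$ rounds and also
$\varepsilon=O(n^{-\delta/320})$. The nodes need not know $\delta$.
\end{theorem}
\begin{proof}
Let $t_0\ge\lambda$ be the value of $t$ after Step~1, and let
$t_1,t_2,\dots$ be its subsequent values. We have
$t_{\ell+1}\ge t_\ell^{4/3}\ge2^{10}t_\ell$. Hence Step~2 makes
$O(1+\log(\log n/\log t_0))$ calls. Step~1 makes $O(\log\log n)$ calls.
Each call takes $O(1)$ rounds by Lemmata~\ref{lem:reduce}
and~\ref{lem:start}.

At the end of Step~2 we have $\lambda\sqrt n\le t\le n$. So every $y_i$
has at most $\sqrt n$ coordinates, each of $O(\log n)$ bits. In Step~3,
each node therefore sends and receives $O(n)$ words, and $O(1)$ rounds
suffice.

The relative errors introduced by all calls sum to at most
\[
t_0^{-1/10}+\sum_{\ell\ge0}t_\ell^{-1/10}\le3t_0^{-1/10}.
\]
Thus $\varepsilon=O(t_0^{-1/10})$. The families $\mathcal F(t,L)$ have
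polynomial size, so all local computations take polynomial time.

Now suppose that the MST cost is at most $n^{2-\delta}$. Let $j$ be the
least integer with $2^{-j}\le\delta/8$. Then $j=O(1+\log(1/\delta))$,
$2^{-j}>\delta/16$ and $\tau_j^8\le n^\delta$. If $\tau_j\ge\lambda$, then
$START(\tau_j)$ cannot fail, by Lemma~\ref{lem:start}. If
$\tau_j<\lambda$, then Step~1 ends before reaching $j$. In both cases
Step~1 makes fewer than $j$ calls, and $t_0\ge\tau_j$. Consequently,
$t_0^2\ge t_0+1>n^{\delta/16}$, so $t_0>n^{\delta/32}$. The remaining
claims follow.
\qed
\end{proof}

\begin{theorem}\label{thm:mst}
Let $M$ be the cost of an MST of $n$ points of $\{0,1\}^n$, held one per
node. A spanning tree of cost at most $(1+o(1))M$ can be computed
deterministically, and made known to all nodes, in $O(\log\log n)$
rounds. If $M\le n^{2-\delta}$ for a fixed $\delta>0$, this takes $O(1)$
rounds.
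\end{theorem}
\begin{proof}
Run $DIST$ and apply Fact~\ref{fact:mst} to the integer weights
$Zw_{ij}$, which have $O(\log n)$ bits. Let $T$ be the resulting tree and
$U$ a true MST. Then
\[
(1-\varepsilon)\sum_{(i,j)\in T}h(p_i,p_j)\le\sum_{(i,j)\in T}w_{ij}
\le\sum_{(i,j)\in U}w_{ij}\le(1+\varepsilon)M .
\]
\qed
\end{proof}

The calls of $REDUCE$ are sequential only because each search for seeds
depends on the preceding ones. Given the seeds, all levels can be
checked at once.

\begin{theorem}\label{thm:lv}
For every input, estimates as in Theorem~\ref{thm:main} with
$\varepsilon=O(\log^{-1/10}n)$, and hence a $(1+o(1))$-approximate MST,
can be computed by a randomized protocol that never errs. It takes $O(1)$
rounds in expectation, and also with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
Skip $START$, so that $t_0=\lambda$. For each level $\ell$, node~1 draws
an independent seed and sends it to node $\ell+1$, which forwards it to
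all nodes. This seed is used for all blocks of level $\ell$. Each node
can now compute its vectors at all levels locally. The bounds on their
dimensions and coordinates hold for any seeds.

Perform Step~2 of $REDUCE$ for all levels simultaneously. By
Lemma~\ref{lem:reduce}, the load of a node is
$O(n\sum_\ell t_\ell^{-1/8}\log t_\ell)=O(n)$. Every node tests whether
the chosen matrices are faithful to the vectors on its lists, and
announces the outcome. If all tests succeed, finish with Step~3 of
$DIST$. Otherwise, run the deterministic protocol.

There are at most $\sum_\ell nt_\ell^{-7/4}\le n$ blocks over all levels,
and hence at most $n^3$ tests. A vector tested at a level does not depend
on the seed of that level. By Lemma~\ref{lem:jl}, some test fails with
probability at most $1/n$.
\qed
\end{proof}

The protocol $REDUCE$ does not require binary coordinates. This gives two
further consequences.

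\begin{corollary}\label{cor:euc}
Let each node hold a point of $\mathbb Z^n$. All squared Euclidean
distances can be approximated deterministically with relative error
$O(\log^{-1/10}n)$. This takes $O(\log\log n)$ rounds if the coordinates
have absolute value at most $\log^4n$, and $O(\log^{7/8}n)$ rounds if they
have $O(\log n)$ bits.
\end{corollary}
\begin{proof}
Run Steps~2 and~3 of $DIST$ from $t_0=\lambda$. In the first case, the
input is a $\lambda$-sketch and the analysis is unchanged. In the second
case, drop the bound $t^4$ on the coordinates. They grow by a factor of
at most $\prod_\ell t_\ell^2\le n^8$, so they keep $O(\log n)$ bits. A
block then occupies $O(\lambda t^{3/4})$ words, and $REDUCE(t)$ takes
$O(1+\lambda t^{-1/8})$ rounds by Lemma~\ref{lem:route}. The sum over all
levels is $O(\lambda^{7/8})$.
\qed
\end{proof}

\begin{corollary}\label{cor:amm}
Let $A,B$ be $n\times n$ matrices with entries in $[-1,1]$, where node $i$
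holds row $i$ of both. Every entry of $AB$ can be approximated
deterministically with additive error $O(n/\log^{1/10}n)$ in
$O(\log\log n)$ rounds.
\end{corollary}
\begin{proof}
Round the entries to multiples of $1/\lambda$, which changes each entry of
$AB$ by $O(n/\lambda)$. Transpose $B$ in one round. Apply the first case
of Corollary~\ref{cor:euc} to the $2n$ rows $a_i$ and columns $b_j$,
multiplied by $\lambda$ and padded to dimension $2n$, with every node
simulating two nodes. Announce the squared norms exactly, and use
$2\langle a_i,b_j\rangle=\|a_i\|^2+\|b_j\|^2-\|a_i-b_j\|^2$ together with
$\|a_i-b_j\|^2\le4n$.
\qed
\end{proof}

\section{Exact Matrix Multiplication and Exact Minimum Spanning Tree for
Clustered Data}

For a spanning tree $T$ on $[n]$ rooted at $1$, let $\partial_T$ be the
matrix defined by $(\partial_Tx)_1=x_1$ and
$(\partial_Tx)_i=x_i-x_{\mathrm{parent}(i)}$ for $i\ne1$. Its inverse
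computes sums along the paths from the root. If $T$ has cost $c$ on the
rows of a 0-1 matrix $A$, then $nz(\partial_TA)\le c+n$. This is the
differencing step of \cite{BL}. We use it on both sides of the product.

\medskip\noindent
{\bf protocol} $PRODUCT(A,B)$\par\noindent
{\em Input}: Two $n\times n$ 0-1 matrices, where node $i$ holds row $i$ of
both.\par\noindent
{\em Output}: Node $i$ holds row $i$ of the integer product $AB$.
\begin{enumerate}
\item Use Theorem~\ref{thm:mst} to find a tree $T$ for the rows of $A$ and
a tree $U$ for the columns of $B$.
\item Compute $X=\partial_TA$ and $Y=B\,\partial_U^{\top}$.
\item Compute $XY$ over the integers by Fact~\ref{fact:sparse}.
\item Output $\partial_T^{-1}(XY)(\partial_U^{\top})^{-1}$.
\end{enumerate}

\begin{lemma}\label{lem:diff}
Steps~2 and~4 of $PRODUCT$ take $O(1)$ rounds.
\end{lemma}
\begin{proof}
All nodes know both trees. Multiplication on the right by a known matrix
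is local when each node holds a row. Multiplication on the left is local
when each node holds a column. All entries have $O(\log n)$ bits, so the
nodes can switch between rows and columns in $O(1)$ rounds.
\qed
\end{proof}

\begin{theorem}\label{thm:prod}
Let $A,B$ be $n\times n$ 0-1 matrices, where node $i$ holds row $i$ of
both. Let $M_A$ and $M_B$ be the MST costs of the rows of $A$ and of the
columns of $B$. The integer product, and hence the Boolean product, can be
computed deterministically in
\[
O\!\left(\frac{(M_A+n)^{1/3}(M_B+n)^{1/3}}n+\log\log n\right)
\]
rounds. If $M_A,M_B\le n^{2-\delta}$ for a fixed $\delta>0$, the term
$\log\log n$ can be replaced by $1$. For any $A$ and $B$, the product can
also be computed deterministically in $O((\min\{M_A,M_B\}/n+1)^{1/3})$
rounds.
\end{theorem}
\begin{proof}
The output of $PRODUCT$ is $AB$ by the definitions of $X$ and $Y$.
Theorem~\ref{thm:mst} gives $nz(X)=O(M_A+n)$ and $nz(Y)=O(M_B+n)$. The
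first two bounds follow from Theorem~\ref{thm:mst}, Lemma~\ref{lem:diff}
and Fact~\ref{fact:sparse}.

For the last bound, omit $U$ and replace $\partial_U$ by the identity.
Step~3 then takes $O((M_A/n+1)^{1/3})$ rounds. Step~1 takes $O(1)$ rounds
if $M_A\le n^{3/2}$. Otherwise, its $O(\log\log n)$ rounds are dominated
by the bound for Step~3. Interleave this variant with the symmetric one
that omits $T$, and stop when either has finished.
\qed
\end{proof}

When all pairwise distances of one point set are wanted, both factors
are clustered.

\begin{theorem}\label{thm:exact}
Let $M$ be the cost of an MST of $n$ points of $\{0,1\}^n$, held one per
node. All pairwise Hamming distances and an MST can be computed exactly
and deterministically in $O(M^{2/3}/n+1)$ rounds. In particular, $O(1)$
rounds suffice if $M=O(n^{3/2})$.
\end{theorem}
\begin{proof}
Let $P$ be the matrix with rows $p_1,\dots,p_n$, and run
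$PRODUCT(P,P^{\top})$. Here $M_A=M_B=M$. The additive term in
Theorem~\ref{thm:prod} is $O(1)$ if $M\le n^{7/4}$, and otherwise it is
dominated by $M^{2/3}/n$. After the nodes announce the values
$\|p_i\|^2$, node $i$ obtains
$h(p_i,p_j)=\|p_i\|^2+\|p_j\|^2-2(PP^{\top})_{ij}$ for every $j$. Apply
Fact~\ref{fact:mst}.
\qed
\end{proof}

An MST has only $n-1$ edges, so one might hope to find it exactly in few
rounds on every input. This would give a comparably fast protocol for
triangle detection, where the best bound known to us is that for matrix
multiplication \cite{CK}.

\begin{theorem}\label{thm:hard}
Suppose that an exact MST of $N$ points of $\{0,1\}^N$ can be computed on
the $N$-node clique in $R(N)$ rounds, with error probability at most
$1/N$. Then a randomized protocol decides whether an $n$-vertex graph
contains a triangle in $O((R(N)+1)\log^4n)$ rounds on the $n$-node clique,
for some $N=\Theta(n\log n)$, with error probability at most $1/n$.
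\end{theorem}
\begin{proof}
Let $(a_{ij})$ be the adjacency matrix, and put $K=5\lambda$. We describe
a trial with parameter $\rho\in\{2^{-3},2^{-4},\dots,2^{-\lambda-3}\}$.
Each node $v$ independently chooses and announces a number $\sigma_v$,
equal to $1$ with probability $\rho$, to $-1$ with probability $2\rho$,
and to $0$ otherwise. For $i,j\in[n]$, define
\[
s_{ij}=\sum_v\sigma_va_{iv}a_{jv},\qquad
f_{ij}=s_{ij}-K(1-a_{ij}).
\]
Since $\mathbb E\,2^{\sigma_v}=1$, we have $\mathbb E\,2^{s_{ij}}=1$. By
Markov's inequality, all $s_{ij}$ are at most $K$, except with probability
$n^{-3}$. In that case, $f_{ij}\ge1$ implies that $ij$ is an edge of a
triangle.

Conversely, suppose that the endpoints of an edge $ij$ have $c\ge1$ common
neighbors. One of the parameters satisfies $1/16<c\rho\le1/8$. For this
parameter, the probability that one common neighbor chooses $1$ and all
the others choose $0$ is $c\rho(1-3\rho)^{c-1}>1/32$. In that event
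$f_{ij}=1$. Hence, with constant probability, every pair that maximizes
$f$ is an edge of a triangle.

We find a maximizing pair by an MST computation. Note that
$1-a_{ij}=\sum_v\mathbf 1[v=i]\,(1-a_{jv})$. Thus $f_{ij}$ is a sum of at
most $n(K+1)$ terms $\pm\alpha\beta$, where the bit $\alpha$ is known to
node $i$, the bit $\beta$ is known to node $j$, and the sign is known to
all nodes. The strings $(\alpha,1-\alpha,0)$ and $(\beta,0,1-\beta)$ have
Hamming distance $2-2\alpha\beta$. If the second string is complemented,
the distance is $1+2\alpha\beta$. Use the first encoding for positive
terms and the second for negative terms, and concatenate. Node $i$
obtains a red point $x_i$ and a blue point $z_i$, of dimension
$d\le3n(K+1)$, such that $h(x_i,z_j)=H-2f_{ij}$ for a number $H$
independent of $i$ and $j$.

Append $d+1$ zeros to each red point and $d+1$ ones to each blue point.
Distances within a color are now at most $d$, and distances between the
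colors exceed $d$. So every MST has exactly one red--blue edge. This edge
joins a closest red--blue pair, which maximizes $f$.

Put $N=n(6K+8)$ and pad the points with zeros to dimension $N$. Node $i$
simulates $6K+8$ nodes, half of which hold $x_i$ and half $z_i$. One round
of the $N$-node clique is simulated in $O(\log^2n)$ rounds. The pair
returned by the MST protocol is announced, and the nodes check in $O(1)$
rounds whether it is an edge of a triangle. So there are no false
positives. Running $O(\log n)$ trials for each of the $\lambda+1$
parameters proves the theorem.
\qed
\end{proof}

\section{Final Remarks}

We have not obtained a deterministic $O(1)$-round approximation protocol
for all inputs. By Theorem~\ref{thm:main}, only inputs of MST cost
$n^{2-o(1)}$ can take more rounds. By the proof of Theorem~\ref{thm:lv},
a suitable sequence of seeds always exists and can be checked in $O(1)$
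rounds. What remains is to find one without going through the levels in
order. We also do not know whether a polynomially small relative error
can be achieved deterministically on all inputs in $n^{o(1)}$ rounds.

The exact protocols of Section~4 gain only on clustered inputs. They do
not improve the bound for multiplying arbitrary matrices.

Finally, our bounds are asymptotic, and the constants and the exponents
in the error terms have not been optimized. The local time of $DIST$ is
a polynomial of large degree, because the nodes enumerate seeds. It would
be interesting to combine its round complexity with the near-quadratic
total work of the randomized protocol in \cite{Li}.

\end{document}
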